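# Proofs by Rewriting a Single Intuitionistic Euler-Venn Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linker gave a sound and complete sequent calculus for intuitionistic Euler-Venn diagrams, and asked for a calculus that instead adds syntax to a single diagram and then removes it. We give such a calculus, using one new mark, a *wall* between a zone and a contour. It is sound and complete for all sequents, once subdiagrams are named by new contours. For sequents with unitary hypotheses, one unitary conclusion and $n$ contours, it yields a proof or a countermodel in $O(n2^n)$ steps, without branching or backtracking. On such sequents the sequent calculus can need proofs with $(n-1)!$ leaves, and every sound calculus that consults boundedly many hypotheses per step can need $\Omega(\sqrt n\,2^n)$ steps. We also show that walls can be avoided by using rules with many premisses. If every line must be a unitary diagram entailed by its premisses, then for $n\ge3$ the number of premisses required is exactly $n$.

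**Keywords:** intuitionistic logic · Euler-Venn diagrams · completeness · proof length

## 1 Introduction

A classical proof with Euler-Venn diagrams is usually carried out on one picture. One draws all relevant contours, copies in the information of the hypotheses, and erases whatever the conclusion does not mention [1]. Linker [10] gave these diagrams an intuitionistic semantics, and proved that a cut-free sequent calculus, $\mathsf{EDim}$, is sound and complete for it. That calculus takes diagrams apart into literals. Its proofs branch, and backward search can loop or reach a dead end. Linker left open whether reasoning on single diagrams is possible under his semantics.

The following valid inference shows the difficulty. Each of its four formulas is expressed by one diagram.

$$a\lor b,\quad a\to(q\lor\neg q),\quad b\to(q\lor\neg q)\quad\Rightarrow\quad q\lor\neg q. \tag{1}$$

Draw the contours $a$, $b$ and $q$ together. The first hypothesis removes two zones, but the other two hypotheses remove none. They cannot be recorded as plain shading either, since a Venn diagram with these three contours always entails $a\lor\neg a$. What they say is that a situation in certain zones can never come to satisfy $q$. We record this by a *wall* between such a zone and the contour $q$.

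In this paper we answer Linker's question and strengthen his completeness theorem. Call a sequent *unitary* if it has exactly one conclusion and none of its diagrams contains a connective. Let $n$ be its number of contours.

1. We define a calculus $\mathsf{WD}$ that rewrites one diagram with walls. For a unitary sequent, its local rules reach a unique normal form in at most $(n+2)2^{n-1}$ steps, in any order and for any number of hypotheses. The normal form either gives a proof or is itself a countermodel (Theorem 2). After naming subdiagrams, $\mathsf{WD}$ is sound and complete for all the sequents treated in [10] (Corollary 1).
2. We define a second calculus $\mathsf{UD}$, sound and complete for unitary sequents, that uses no walls, no new contours and no temporary assumptions (Theorem 3). Some of its rules have many premisses. This is unavoidable: for $n\ge3$, the least number of premisses that suffices for derivations of this kind is exactly $n$ (Theorem 4).
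3. On unitary sequents, the worst-case length of $\mathsf{WD}$ proofs is optimal up to a factor $O(\sqrt n)$ among sound calculi that consult boundedly many hypotheses per step. The worst-case size of its countermodels is exactly optimal (Theorem 5). In $\mathsf{EDim}$, no bound polynomial in $2^n$ holds (Theorem 6).

*Related Work.* The closest work is [10], whose syntax and semantics we use. Linker later outlined a natural deduction system for the same diagrams [11]. Adding and erasing contours are standard operations of classical systems [8,15], and Burton et al. [1] analyse the completeness proofs built on them. For intuitionistic existential graphs, Donato [5] gives a rewriting calculus with a complete fragment of invertible rules.

For formulas, terminating sequent calculi are well known [6]. Our local rules are a form of elimination procedure, an idea that goes back to Pratt [13] and was applied to bi-intuitionistic logics by Goré and Thomson [7]. Such procedures take sets of subformulas as candidate worlds, so the number of candidates grows with the hypotheses. Here the $2^n$ zones suffice. Naming subformulas by new variables is also standard [4,12], and we only have to express the definitions by unitary diagrams. Lower bounds on the number of premisses of rules are known for database dependencies [2] and for syllogistic logics [9,14], and we follow their way of posing the problem. We know of no earlier bounds on proof length or on the number of premisses for intuitionistic Euler-Venn diagrams.

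*Structure of the paper.* Section 2 fixes the semantics, and Sect. 3 introduces the diagrams. Section 4 presents $\mathsf{WD}$, and Sect. 5 treats reasoning without walls. The lower bounds on proofs and countermodels are in Sect. 6, and Sect. 7 concludes.

## 2 Intuitionistic Logic

Validity is defined in [10] by Heyting algebras. It will be convenient to use the equivalent description by finite Kripke models.

**Definition 1 (Model).** A *model* is a finite partially ordered set of *worlds*, in which each world $w$ has a set $\kappa(w)$ of variables, its *colour*, and $w\le v$ implies $\kappa(w)\subseteq\kappa(v)$. The *successors* of $w$ are the worlds $v\ge w$, including $w$ itself. For a set $K$ of variables, the *$K$-colour* of $w$ is $\kappa_K(w)=\kappa(w)\cap K$.

A world *forces* the variables in its colour and does not force $\bot$. Conjunction and disjunction are evaluated at the world itself. A world forces $\varphi\to\psi$ if each of its successors that forces $\varphi$ forces $\psi$. We write $w\Vdash\varphi$ for forcing and $\neg\varphi$ for $\varphi\to\bot$. Forcing is *persistent*: it passes from a world to its successors.

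We say that $w$ *decides* $K$ if all successors of $w$ have the same $K$-colour. Equivalently, $w\Vdash c\lor\neg c$ for all $c\in K$.

We use algebraic completeness and the finite model property in the following form [3]. For finite sets $\Gamma,\Delta$ of formulas, $\bigwedge\Gamma\le\bigvee\Delta$ holds under all valuations in all Heyting algebras if, and only if, no model has a world that forces all of $\Gamma$ and none of $\Delta$. In this case the sequent $\Gamma\Rightarrow\Delta$ is *valid*. A model with such a world is a *countermodel*. If $\Gamma\Rightarrow\varphi$ is valid, we say that $\Gamma$ *entails* $\varphi$.

## 3 Euler-Venn Diagrams

We recall the diagrams of [10], reduce all sequents to unitary ones, and then introduce walls. As in [10], we work with abstract syntax. Contours are propositional variables. We identify a *zone* over a finite set $K$ of contours with the set of contours it lies inside, so the zones over $K$ are the members of $2^K$.

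**Definition 2 (Diagrams [10]).** A *pure Euler diagram* is a pair $(K,Z)$, where $Z\subseteq2^K$ is the set of *visible* zones. The other zones are *missing*. The diagram means

$$\bigwedge_{z\in2^K\setminus Z}\Big(\bigwedge_{c\in z}c\to\bigvee_{c\in K\setminus z}c\Big).$$

A *Venn diagram* is a triple $(K,2^K,S)$, where $S\subseteq2^K$ is the set of *shaded* zones. It means

$$\bigvee_{z\in S}\Big(\bigwedge_{c\in z}c\land\bigwedge_{c\in K\setminus z}\neg c\Big).$$

An *Euler-Venn diagram* is a triple $d=(K,Z,S)$ with $S\subseteq Z\subseteq2^K$. It means $\mathsf{Euler}(d)\to\mathsf{Venn}(d)$, where $\mathsf{Euler}(d)=(K,Z)$ and $\mathsf{Venn}(d)=(K,2^K,S)$. These are the *unitary* diagrams. *Compound* diagrams are built from them with $\land$, $\lor$ and $\to$.

The two readings of a triple $(K,2^K,S)$ agree, so we count Venn diagrams as Euler-Venn diagrams. The *positive literal* for $c$ is the Venn diagram on $\{c\}$ with only the zone $\{c\}$ shaded, and we denote it by $c$. A *unitary sequent* has the form $\Gamma\Rightarrow d$, where $d$ and the finitely many members of $\Gamma$ are unitary.

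**Lemma 1 (Forcing).** *A world forces $(K,Z)$ if, and only if, the $K$-colours of all its successors lie in $Z$. It forces $(K,2^K,S)$ if, and only if, it decides $K$ and its $K$-colour lies in $S$.*

*Proof.* The conjunct for a missing zone $z$ fails exactly when some successor has $K$-colour $z$. The disjunct for a shaded zone $z$ holds exactly when all successors have $K$-colour $z$. ∎

We use this lemma throughout without mention. We also need the following notation.

- For a formula $\beta$, let $[\beta]$ be the pure Euler diagram on the variables of $\beta$ whose visible zones are those that satisfy $\beta$ classically.
- An Euler-Venn diagram $(K,Z,S)$ *covers* a set $Y$ of zones if $t\cap K\in Z$ for all $t\in Y$.
- For a set $W$ of zones, let $W[z,A]=\{t\in W\mid z\subseteq t,\ t\cap A=\emptyset\}$.

**Definition 3 (Restriction).** Let $d=(K,Z,S)$, and let $a$ be any contour. The diagram $d|a$ has contours $K\cup\{a\}$. A zone $t$ is visible if $a\in t$ and $t\cap K\in Z$, and shaded if $a\in t$ and $t\cap K\in S$. The diagram $d|\neg a$ is defined in the same way with $a\notin t$.

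For $\ell\in\{a,\neg a\}$, the Euler and Venn parts of $d|\ell$ are equivalent to $\mathsf{Euler}(d)\land\ell$ and $\mathsf{Venn}(d)\land\ell$. Hence $d|\ell$ is equivalent to $\ell\to d$.

*Compound Diagrams.* Connectives can be removed by giving each subdiagram a contour of its own. Implication needs some care, since the Venn part of a diagram decides all of its contours.

**Lemma 2 (Naming).** *Let $\Gamma\Rightarrow\Delta$ be a sequent with $n$ contours and $m$ occurrences of unitary diagrams and connectives. One can construct a unitary sequent $\Gamma^*\Rightarrow d^*$ with at most $n+5m$ contours that is valid if, and only if, $\Gamma\Rightarrow\Delta$ is valid. Every countermodel of $\Gamma^*\Rightarrow d^*$ is a countermodel of $\Gamma\Rightarrow\Delta$.*

*Proof.* First replace every Euler-Venn diagram $d$ that has missing zones by $\mathsf{Euler}(d)\to\mathsf{Venn}(d)$. Then give each occurrence $D$ of a subdiagram a new contour $p=p_D$ and the following *defining diagrams*.

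1. If $D$ is $D_1\land D_2$, take $[p\leftrightarrow(p_{D_1}\land p_{D_2})]$. Disjunction is treated in the same way.
2. If $D$ is a Venn diagram $(K,2^K,S)$, take $D|p$ and, for each $s\in S$, the diagram
$$g_s=\big(K\cup\{p\},\ \{s,\,s\cup\{p\}\},\ \{s\cup\{p\}\}\big).$$
3. If $D$ is a pure Euler diagram, let $e=D$. If $D$ is $D_1\to D_2$, let $e=[p_{D_1}\to p_{D_2}]$. Write $e=(K,Z)$ and choose a second new contour $p'$. Take the pure Euler diagram $e'$ on $K\cup\{p,p'\}$ in which a zone $t$ is visible when both of the following hold:
   - if $p\in t$, then $t\cap K\in Z$;
   - if $p'\in t$ and $p\notin t$, then $t\cap K\notin Z$.

   Also take the diagram $\pi$ on $\{p,p'\}$ whose only missing zone is $\{p'\}$ and whose only shaded zone is $\{p,p'\}$. It means $(p'\to p)\to(p\land p')$.

This uses at most five new contours for each original unitary diagram and two for each original connective. Let $\Gamma^*$ consist of all defining diagrams and the literals $p_D$ for $D\in\Gamma$. Let $d^*=[\bigvee_{D\in\Delta}p_D]$. The lemma follows from two claims.

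*A world that forces all defining diagrams forces $p_D$ exactly when it forces $D$.* We use induction on $D$, noting that the assumption passes to successors. Case 1 is immediate. In case 2, $D|p$ gives one direction. Conversely, a world that forces $D$ and has $K$-colour $s$ forces $\mathsf{Euler}(g_s)$, and hence $p$. In case 3, $e$ and $D$ agree at the world, by definition or by the induction hypothesis. If the world forces $p$, it forces $e$ by the first condition on $e'$. If it forces $e$, it forces $p'\to p$ by the second condition, and then $p$ by $\pi$.

*Every model can be recoloured on the new contours so that all worlds force all defining diagrams.* Make $p_D$ true where $D$ is forced. This settles cases 1 and 2, and in case 3 it makes $p$ true exactly where $e$ is forced. Make $p'$ true at $w$ when all successors of $w$ other than $w$ force $p$. This condition is persistent and follows from $p$.

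If $w$ forces $p'$ but not $p$, then $e$ fails at $w$ and at no other successor of $w$, so $\kappa_K(w)\notin Z$. Thus $e'$ holds everywhere. Now let $w\Vdash p'\to p$. If $w$ did not force $p$, a maximal successor not forcing $p$ would force $p'$, which is impossible. So $w\Vdash p\land p'$, and $\pi$ holds everywhere. ∎

*Remark 1.* A formula $\varphi$ can be read as a compound diagram built from positive literals and $\bot$. For the sequent $\Rightarrow\varphi$, the construction takes polynomial time and produces diagrams with at most four contours each. Intuitionistic validity is PSPACE-complete [16], so validity of unitary sequents is PSPACE-hard even for such diagrams.

*Diagrams with Walls.* Our calculus rewrites pure Euler diagrams that carry one further kind of mark.

**Definition 4 (Walled Diagram).** A *walled diagram* $G=(L,W,B)$ consists of a pure Euler diagram $(L,W)$ and a set $B(z)\subseteq L\setminus z$ of *walls* for each $z\in W$. The *view* of $z$ is $N_G(z)=W[z,B(z)]$. A world $w$ forces $G$ if, whenever $w\le v\le v'$, we have $\kappa_L(v)\in W$ and $\kappa(v')\cap B(\kappa_L(v))=\emptyset$.

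So if a world forces $G$ and has $L$-colour $z$, then the $L$-colours of all its successors lie in the view of $z$. A wall $c\in B(z)$ can be drawn by writing a crossed-out $c$ in the zone $z$.

## 4 Single-Diagram Calculus

Let $\Theta$ be a finite set of unitary diagrams. A *derivation from $\Theta$* in $\mathsf{WD}$ is a sequence of walled diagrams. It begins with the blank diagram, which has no contours and the one visible zone $\emptyset$. Each step transforms the current diagram $G=(L,W,B)$ by one of six rules.

*Rules for Contours.*

- **Add.** Add a contour $c\notin L$. Each visible zone $z$ is split into $z$ and $z\cup\{c\}$, both with walls $B(z)$.
- **Erase.** Remove a contour $c\in L$. The new visible zones are the sets $y=z\setminus\{c\}$ with $z\in W$. The walls of $y$ are the contours other than $c$ that are walls of every $z\in W$ with $z\setminus\{c\}=y$.

On zones, Erase is the reduction of [10, Def. 11], which Linker expected to be useful for this purpose.

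*Local Rules.* These rules act on one zone $z\in W$. They may be applied only if they change $G$, and a hypothesis may be used only if its contours $K$ lie in $L$.

- **Copy.** If $(K,Z)\in\Theta$ and $z\cap K\notin Z$, remove $z$.
- **Delete.** If $(K,Z,S)\in\Theta$ covers the view of $z$ and $z\cap K\notin S$, remove $z$.
- **Block.** If $(K,Z,S)\in\Theta$ covers the view of $z$, add $K\setminus z$ to the walls of $z$.
- **Seal.** If $c\in L$ belongs to no zone in the view of $z$, add $c$ to the walls of $z$.

**Lemma 3 (Soundness of the Rules).** *A world that forces $\Theta$ forces every diagram derivable from $\Theta$.*

*Proof.* Every world forces the blank diagram. Suppose that $w$ forces $\Theta$ and $G$. Add does not change the forcing condition. For Erase, a successor of $w$ with $L$-colour $z$ now has the visible colour $z\setminus\{c\}$, whose walls are among those of $z$.

For the local rules, let $v\ge w$ have $L$-colour $z$. Under the condition of Copy no such $v$ exists. In the other cases, recall that the $L$-colours of all successors of $v$ lie in $N_G(z)$. This justifies Seal. If $f=(K,Z,S)\in\Theta$ covers $N_G(z)$, then $v$ forces $\mathsf{Euler}(f)$ and hence $\mathsf{Venn}(f)$. So $z\cap K\in S$, and no successor of $v$ forces a contour of $K\setminus z$. The first fact shows that no such $v$ exists under the condition of Delete. The second justifies Block. ∎

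**Definition 5 (Proof).** Let $\Gamma\Rightarrow d$ be a unitary sequent, and let $G=(K,W,B)$ have the same contours as $d$.

- If $d=(K,Z)$, let $\Gamma_d=\Gamma$. Then $G$ *displays* $d$ if $W\subseteq Z$.
- If $d=(K,Z,S)$, let $\Gamma_d=\Gamma\cup\{\mathsf{Euler}(d)\}$. Then $G$ *displays* $d$ if $W\subseteq S$ and $B(z)=K\setminus z$ for all $z\in W$.

A *proof* of $\Gamma\Rightarrow d$ is a derivation from $\Gamma_d$ whose last diagram displays $d$. A proof of a sequent that is not unitary is a proof of the sequent $\Gamma^*\Rightarrow d^*$ from Lemma 2.

**Theorem 1 (Soundness).** *Every sequent with a proof in $\mathsf{WD}$ is valid.*

*Proof.* By Lemma 2 it suffices to treat a unitary sequent. Let $G$ be the last diagram of the proof, and let $w$ force $\Gamma$. If $d$ is a pure Euler diagram, then $w$ forces $G$ by Lemma 3, and hence $d$. Otherwise, let $v\ge w$ force $\mathsf{Euler}(d)$. Then $v$ forces $\Gamma_d$ and hence $G$. So $v$ decides $K$ and $\kappa_K(v)\in S$, that is, $v\Vdash\mathsf{Venn}(d)$. ∎

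For completeness, we read a walled diagram $G=(L,W,B)$ as a model $M_G$. Its worlds are the visible zones, and the colour of $z$ is $z$. Its order is the transitive closure of the relation that holds from $z$ to $t$ when $t\in N_G(z)$. This relation is reflexive and contained in $\subseteq$, so $M_G$ is a model, possibly an empty one.

**Lemma 4 (Diagrams as Models).** *Suppose that $G$ contains all contours of $\Theta$ and that none of Copy, Delete and Block applies to $G$. Then every world of $M_G$ forces $\Theta$.*

*Proof.* The pure Euler diagrams in $\Theta$ are forced because Copy does not apply. Let $f=(K,Z,S)\in\Theta$, and let $z$ be any world that forces $\mathsf{Euler}(f)$. For each successor $t$ of $z$, the view of $t$ consists of successors of $z$, so $f$ covers it. Block does not apply, so $K\setminus t\subseteq B(t)$. Hence all zones in the view of $t$ have the same $K$-colour as $t$.

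Every successor of $z$ is reached by a sequence of steps from a zone into its view. Therefore $z$ decides $K$. Delete does not apply, so $z\cap K\in S$. Thus $z\Vdash\mathsf{Venn}(f)$. ∎

**Theorem 2 (Completeness).** *Let $\Gamma\Rightarrow d$ be a unitary sequent whose set of contours $L$ has size $n$. Add the contours of $L$ to the blank diagram, and then apply local rules with hypotheses $\Gamma_d$, in any order, for as long as possible.*

1. *The process stops after at most $(n+2)2^{n-1}$ local steps.*
2. *The final diagram $G$ does not depend on the choices made.*
3. *If the sequent is valid, erasing from $G$ the contours that do not occur in $d$ completes a proof, of at most $(n+2)2^{n-1}+2n$ steps.*
4. *If the sequent is not valid, then $M_G$ is a countermodel, with at most $2^n$ worlds.*

*Proof.* A zone $z$ can receive new walls at most $n-|z|$ times and can be removed once. Summing $n-|z|+1$ over all $z\subseteq L$ gives the bound in 1.

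For 2, let $G=(L,W,B)$ and $G'=(L,W',B')$ be two final diagrams. By Lemma 4, all worlds of $M_G$ force $\Gamma_d$. By Lemma 3 they force $G'$. Hence $W\subseteq W'$, and $N_G(z)\subseteq N_{G'}(z)$ for all $z\in W$. By symmetry, the two diagrams have the same zones and the same views. Since Seal does not apply, $B(z)=L\setminus\bigcup N_G(z)$, and likewise for $B'$. So $G=G'$.

All worlds of $M_G$ force $\Gamma$. If one of them does not force $d$, then $M_G$ is a countermodel. By Theorem 1, both 3 and 4 follow once we show that erasing completes a proof whenever all worlds of $M_G$ force $d$.

If $d=(K,Z)$, then $z\cap K\in Z$ for all $z\in W$, and erasing $L\setminus K$ gives a diagram that displays $d$. Let $d=(K,Z,S)$. Each $z\in W$ forces $\mathsf{Euler}(d)\in\Gamma_d$, and hence $\mathsf{Venn}(d)$. So $z\cap K\in S$, and no zone in the view of $z$ meets $K\setminus z$. Since Seal does not apply, $K\setminus z\subseteq B(z)$. The properties $z\cap K\in S$ and $K\setminus z\subseteq B(z)$, for all visible $z$, are preserved when a contour outside $K$ is erased. So the last diagram displays $d$. ∎

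Combining this with Lemma 2 and Theorem 1 covers the full language of [10].

**Corollary 1.** *A sequent $\Gamma\Rightarrow\Delta$ of compound diagrams is valid if, and only if, it has a proof in $\mathsf{WD}$. The procedure of Theorem 2 finds a proof or a countermodel in $O(N2^N)$ steps, where $N=n+5m$ and $n,m$ are as in Lemma 2.*

As an example, we prove (1), writing zones as words. Let $d$ be the fully shaded Venn diagram on $\{q\}$. The hypotheses are $[a\lor b]$, $d|a$ and $d|b$. A superscript $q$ marks a wall.

| Steps | Visible zones |
|---|---|
| Add $a$, $b$, $q$ | $\emptyset,\ a,\ b,\ ab,\ q,\ aq,\ bq,\ abq$ |
| Copy from $[a\lor b]$, twice | $a,\ b,\ ab,\ aq,\ bq,\ abq$ |
| Block with $d\vert a$, twice | $a^q,\ b,\ (ab)^q,\ aq,\ bq,\ abq$ |
| Block with $d\vert b$ | $a^q,\ b^q,\ (ab)^q,\ aq,\ bq,\ abq$ |
| Erase $a$, $b$ | $\emptyset^q,\ q$ |

The last diagram displays $d$. Without the hypothesis $d|b$, the local rules stop at the third row. There the zone $b$ has $bq$ in its view, so it is a world that refutes $q\lor\neg q$.

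## 5 Reasoning without Walls

We now stay within the syntax of [10]. A derivation from $\Gamma$ in the calculus $\mathsf{UD}$ is a sequence of unitary diagrams, each inferred from members of $\Gamma$ and earlier lines by one of the rules below. No assumptions are made or discharged.

*Rules for pure Euler Diagrams.*

- **Combine.** From at most two diagrams $(K_i,Z_i)$ infer $(K,Z)$, provided that every set $t$ of contours with $t\cap K_i\in Z_i$ for all $i$ satisfies $t\cap K\in Z$.
- **Chain.** From $(L,W)$ and diagrams $f_i=(K_i,Z_i,S_i)$ with $K_i\subseteq L$, for $1\le i\le j$, infer $(L,W\setminus\{z\})$, where $z\in W$. Writing $A_i=(K_1\cup\dots\cup K_i)\setminus z$, the conditions are:
  - $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_{j-1}$;
  - each $f_i$ covers $W[z,A_{i-1}]$;
  - $z\cap K_j\notin S_j$.

Combine is the classical routine of adding contours, copying missing zones, erasing contours and adding zones.

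*Rules for Euler-Venn Diagrams.*

- **Project.** From $(K',Z',S')$ infer $(K,Z,S)$, provided that $K\subseteq K'$, that $Z'=\{t\subseteq K'\mid t\cap K\in Z\}$, and that $t\cap K\in S$ for all $t\in S'$.
- **Join.** From no premisses infer $(K,\emptyset,\emptyset)$. From $(K,Z_1,S_1)$ and $(K,Z_2,S_2)$ infer $(K,Z_1\cup Z_2,S_1\cup S_2)$, provided that each $Z_i$ is closed under supersets within $Z_1\cup Z_2$.

Write $d-x$ for $d$ with the zone $x$ removed from its visible and shaded zones. In the last three rules, $d=(K,Z,S)$, and $x\in Z$ is a subset of every member of $Z$.

- **Insert 1.** From $d-x$ infer $d$, provided that $S=\{x\}$.
- **Insert 2.** From $d-x$, a diagram $(K',Z')$ with $x\cap K'\notin Z'$, and the diagrams $d|a$ for all $a\in K'\setminus K$, infer $d$.
- **Insert 3.** From $d-x$ and a diagram $f=(K',Z',S')$ that covers $S\cup\{x\}$ and has $K'\subseteq K$, infer $d$. If $x\cap K'\in S'$, one further premiss $d|\neg c$ with $c\in K'\setminus x$ is required.

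**Lemma 5 (Soundness).** *In each rule of $\mathsf{UD}$, the premisses entail the conclusion.*

*Proof.* Combine is immediate. For Chain, suppose that a world $v$ forces the premisses and has $L$-colour $z$. If $v\Vdash\neg a$ for all $a\in A_{i-1}$, then the $L$-colours of its successors lie in $W[z,A_{i-1}]$. So $v$ forces $\mathsf{Euler}(f_i)$, hence $\mathsf{Venn}(f_i)$, and hence $\neg a$ for all $a\in A_i$. By induction $v\Vdash\mathsf{Venn}(f_j)$, which contradicts $z\cap K_j\notin S_j$.

For the other rules, let $d=(K,Z,S)$ be the conclusion. By persistence it suffices to take a world $w$ that forces the premisses and $\mathsf{Euler}(d)$, and to show $w\Vdash\mathsf{Venn}(d)$.

In Project, $w$ forces the Euler part of the premiss. In Join, $\kappa_K(w)$ lies in some $Z_i$, and by the closure condition $w$ forces the Euler part of the $i$-th premiss. In both cases $w$ forces the Venn part of that premiss, which entails $\mathsf{Venn}(d)$. For Join without premisses there is no such $w$.

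Consider the Insert rules. A successor of $w$ whose $K$-colour is not $x$ forces $\mathsf{Euler}(d-x)$, and hence $\mathsf{Venn}(d-x)$. If $w$ itself is such a successor, we are done. So assume $\kappa_K(w)=x$, and note that all successors of $w$ have $K$-colours in $S\cup\{x\}$.

- In Insert 1 all these colours equal $x$, and $x$ is shaded.
- In Insert 2 we have $\kappa_{K'}(w)\ne x\cap K'$. So $w$ forces some $a\in K'\setminus K$, and we apply $d|a$.
- In Insert 3, $w$ forces $\mathsf{Euler}(f)$ and hence $\mathsf{Venn}(f)$. So $x\cap K'\in S'$ and $w\Vdash\neg c$, and we apply $d|\neg c$. ∎

**Theorem 3 (Completeness without Walls).** *If $\Gamma\Rightarrow d$ is a valid unitary sequent with $n\ge1$ contours, then $d$ is derivable from $\Gamma$ in $\mathsf{UD}$ in $O(n3^n)$ steps, using only these contours. If $d$ is a pure Euler diagram, at most $2^n+2$ applications of Combine and Chain suffice.*

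*Proof.* Let $L$ be the set of contours of the sequent.

*Pure Euler conclusions.* Run the process of Theorem 2 without Seal, and let $G=(L,W,B)$ be the result. We follow its set of visible zones in $\mathsf{UD}$, starting with $(L,2^L)$, which Combine gives from no premisses.

A Copy step is an instance of Combine. A Delete step at $z$ is an instance of Chain, in which $f_1,\dots,f_{j-1}$ are the hypotheses of the earlier Block steps at $z$, in order, and $f_j$ is the hypothesis of the Delete step. The covering conditions still hold because the set of visible zones has only shrunk.

We thus derive $(L,W)$. By Lemma 4 all worlds of $M_G$ force $\Gamma$, and hence $d$. So Combine gives $d$ from $(L,W)$.

*Euler-Venn conclusions.* Let $d=(K,Z,S)$. A *face* is a pair $F=(x,A)$ of disjoint subsets of $L$. Its *free* contours are those in $L\setminus(x\cup A)$. An *$F$-world* is a world, of any model, that forces $\Gamma$, $\mathsf{Euler}(d)$, all $a\in x$, and $\neg a$ for all $a\in A$. Successors of $F$-worlds are $F$-worlds.

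Let $K_F$ be the set of contours in $L$ that all $F$-worlds decide. It contains $x\cup A$. It also contains $K$, since $F$-worlds force $\mathsf{Venn}(d)$. Define the Euler-Venn diagram $h_F=(K_F,Z_F,S_F)$ by

$$Z_F=\{t\subseteq K_F\mid t\cap K\in Z,\ x\subseteq t,\ t\cap A=\emptyset\},\qquad S_F=\{\kappa_{K_F}(w)\mid w\text{ is an }F\text{-world}\}.$$

Project gives $d$ from $h_{(\emptyset,\emptyset)}$. We derive every $h_F$ by induction on the number of free contours, using $O(n)$ steps for each of the $3^n$ faces.

Let $a$ be free and $\ell\in\{a,\neg a\}$. Let $F'$ be obtained from $F$ by adding $a$ to $x$ or to $A$, respectively. The $F'$-worlds are the $F$-worlds that force $\ell$. Hence $K_F\cup\{a\}\subseteq K_{F'}$, and Project gives $h_F|\ell$ from $h_{F'}$.

Every zone of $Z_F$ other than $x$ contains a free contour. So repeated use of Join on the diagrams $h_F|a$, for free $a\in K_F$, gives $h_F-x$. If $x\notin Z_F$, this is $h_F$.

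Now let $x\in Z_F$. For each $L$-colour that an $F$-world can have, choose one such world together with its successors. Take the disjoint union of these models, and add a new least world $\rho$ of colour $x$. All other worlds are $F$-worlds. The world $\rho$ forces $\mathsf{Euler}(d)$, all $a\in x$, and $\neg a$ for all $a\in A$. There are three cases.

1. The world $\rho$ forces $\Gamma$. Then it is an $F$-world and decides $K_F$. So $S_F=\{x\}$, and Insert 1 gives $h_F$.
2. It does not force some $(K',Z')\in\Gamma$. All other worlds force this diagram, so $x\cap K'\notin Z'$. The contours in $K'\setminus K_F$ are free, so Insert 2 gives $h_F$.
3. It does not force some $f=(K',Z',S')\in\Gamma$. All other worlds force $f$, so $\rho$ forces $\mathsf{Euler}(f)$ but not $\mathsf{Venn}(f)$. Thus $f$ covers $x$ and the $L$-colours of all $F$-worlds. It follows that every $F$-world forces $\mathsf{Euler}(f)$, and hence $\mathsf{Venn}(f)$. So $K'\subseteq K_F$, and $f$ covers $S_F\cup\{x\}$. If $x\cap K'\in S'$, then $\rho$ fails to decide some $c\in K'$. This $c$ is free, so $h_F|\neg c$ has been derived. Insert 3 gives $h_F$. ∎

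Chain and Insert 2 have no fixed bound on their number of premisses. We now determine how many premisses are needed, independently of the choice of rules.

**Definition 6 ($k$-ary Derivation).** A *$k$-ary derivation* of $d$ from $\Gamma$ is a sequence of unitary diagrams, on arbitrary contours, that ends with $d$, and in which each line belongs to $\Gamma$ or is entailed by at most $k$ earlier lines.

**Theorem 4 (Number of Premisses).** *Let $n\ge3$. For every valid unitary sequent $\Gamma\Rightarrow d$ with $n$ contours there is an $n$-ary derivation of $d$ from $\Gamma$. For some such sequent there is no $(n-1)$-ary derivation.*

*Proof. Upper bound.* Take the derivation from Theorem 3. All rules except Chain and Insert 2 have at most three premisses.

Consider an instance of Chain. Let $g_i$ have contours $z\cup A_i$, and let its visible zones be the $t$ with $z\subseteq t$ and $t\cap A_{i-1}=\emptyset$. Shade all of them, except for the zone $z$ of $g_j$. A world that forces $(L,W)$, $f_i$ and $\mathsf{Euler}(g_i)$ forces $\mathsf{Venn}(f_i)$ by the covering condition, and therefore $\mathsf{Venn}(g_i)$. So $g_i$ is entailed by two lines.

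A world of $L$-colour $z$ that forced all $g_i$ would force $\mathsf{Venn}(g_1),\dots,\mathsf{Venn}(g_j)$ in turn, and the last is impossible. So $g_1,\dots,g_j$ entail $(L,2^L\setminus\{z\})$, and Combine gives the conclusion of the instance.

We have $j\le n+1$. If $j=n+1$, then $A_{j-1}=A_j=L$. In this case $g_{j-1}$ and $g_j$ together entail the diagram $g_{j-1}$ with $z$ unshaded, which can replace both. So $n$ premisses suffice for Chain, and hence for all pure Euler conclusions.

Consider an instance of Insert 2 whose conclusion $h$ has contours $K$. It has at most $n+2-|K|$ premisses, so assume $|K|\le1$. An Euler-Venn diagram with at most one contour $c$ is equivalent to one of $\top$, $\bot$, $c$, $\neg c$, $\neg\neg c$ and $c\lor\neg c$.

In the first four cases $h$ is equivalent to a pure Euler diagram on $K$. Since $\Gamma$ entails $h$, that diagram has an $n$-ary derivation, and one more step gives $h$. In the last two cases $h$ is $(\{c\},\{\emptyset\},\emptyset)$ or the fully shaded Venn diagram on $\{c\}$. Then $x=\emptyset$, and every world forces $h-x$. Dropping this premiss leaves at most $n$.

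*Lower bound.* Let $P$ be a set of $n-1$ contours, and let $q\notin P$. Let $d$ be the fully shaded Venn diagram on $\{q\}$, and let $\Gamma$ consist of $[\bigvee P]$ and the diagrams $d|a$ for $a\in P$. The sequent $\Gamma\Rightarrow d$ is valid. For $n=3$ it is (1).

We build one model. Its *ordinary* worlds are the sets $t\subseteq P\cup\{q\}$ that meet $P$. The colour of $t$ is $t$, and $t\le t'$ if $t\subseteq t'$ and $q\notin t'\setminus t$. We add $n$ pairwise incomparable *roots* $\rho_x$, one for each $x\subseteq P$ with $|x|\le1$. The root $\rho_x$ has colour $x$ and lies below exactly those ordinary worlds that contain $x$.

Call a unitary diagram *good* if all ordinary worlds force it and it fails at no more than one root. The members of $\Gamma$ are good: $[\bigvee P]$ fails only at $\rho_\emptyset$, and $d|a$ fails only at $\rho_{\{a\}}$. The diagram $d$ fails at every root.

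We claim that a unitary diagram $f$ which holds at all ordinary worlds and fails at two roots fails at all roots. Such an $f$ is not a pure Euler diagram, because $\rho_\emptyset$ is the only root whose colour no ordinary world has. So let $f=(K,Z,S)$. Both roots force $\mathsf{Euler}(f)$ and not $\mathsf{Venn}(f)$, and every ordinary world above either of them decides $K$.

Since $|P|\ge2$, these ordinary worlds include $\{a\}$ and $\{b\}$ for two distinct $a,b\in P$. The world $\{a\}$ decides no contour of $P$ other than $a$, and likewise for $\{b\}$. Hence $K\cap P=\emptyset$. But then every root has $K$-colour $\emptyset$, and its successors have exactly the $K$-colours $\emptyset$ and $K\cap\{q\}$. So every root forces $\mathsf{Euler}(f)$ and not $\mathsf{Venn}(f)$, which proves the claim.

A unitary diagram entailed by at most $n-1$ good diagrams holds at all ordinary worlds and at some root. By the claim it is good. So all lines of an $(n-1)$-ary derivation from $\Gamma$ are good, and none of them is $d$. ∎

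## 6 Lower Bounds

We first compare the bounds of Theorem 2 with what any calculus can achieve, and then with $\mathsf{EDim}$.

**Theorem 5 (Optimality).** *Let $n\ge1$.*

1. *Some valid unitary sequent with $n$ contours has*
$$H_n=\lceil n/2\rceil\binom{n}{\lfloor n/2\rfloor}=\Theta(\sqrt n\,2^n)$$
*hypotheses each of which is needed for its validity. So in any sound calculus whose steps consult at most $k$ hypotheses each, its proofs have at least $H_n/k$ steps.*
2. *Some invalid unitary sequent with $n$ contours has no countermodel with fewer than $2^n$ worlds.*

*Proof.* Let $|L|=n$. In both parts the conclusion $d$ is the fully shaded Venn diagram on $L$, which a world forces exactly when it decides $L$. Note that a maximal world forces every Euler-Venn diagram whose visible zones are all shaded.

For 1, let $r=\lfloor n/2\rfloor$. One hypothesis is the pure Euler diagram $e$ on $L$ whose visible zones are the sets of size $r$ or $r+1$. For each $z\subseteq L$ of size $r$, list $L\setminus z$ as $c_1,\dots,c_{n-r}$. For $1\le j\le n-r$, add a hypothesis $f_{z,j}$ with contours $z\cup\{c_1,\dots,c_j\}$, whose visible zones are $z$ and $z\cup\{c_j\}$, both shaded. There are $H_n$ such diagrams.

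Let $w$ force all hypotheses. If $\kappa_L(w)$ has size $r+1$, then $w$ decides $L$ because of $e$. Otherwise $z=\kappa_L(w)$ has size $r$, and $f_{z,1},f_{z,2},\dots$ show in turn that $w$ forces $\neg c_1,\neg c_2,\dots$. So the sequent is valid.

To see that $f_{z,j}$ is needed, take two worlds $w<v$ with colours $z$ and $z\cup\{c_j\}$. The world $w$ forces $e$ but not $d$, and $v$ forces every $f_{y,i}$. The world $w$ forces $\mathsf{Euler}(f_{y,i})$ only if $y=z$ and $i\le j$, and for $i<j$ it also forces $\mathsf{Venn}(f_{z,i})$. So $w$ forces every hypothesis except $f_{z,j}$.

For 2, take the hypotheses $(L,2^L\setminus\{t\},2^L\setminus\{t\})$ for all $t\subseteq L$. A world that forces these but does not decide $L$ forces none of their Euler parts. So it has a successor of every $L$-colour. Such a world exists: put a world of colour $\emptyset$ below one maximal world of each non-empty colour $t\subseteq L$. ∎

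For the comparison with $\mathsf{EDim}$, call a pure Euler diagram with exactly one missing zone a *clause*. We write it as $X\rhd Y$, where $X$ is the missing zone and $Y$ is the set of remaining contours. Proofs in $\mathsf{EDim}$ are trees, and its axioms are the sequents with a common positive literal on both sides. Its only left rule that applies to a clause is the following [10, Fig. 6c]:

$$\frac{\big(X\rhd Y,\ \Gamma\Rightarrow a\big)_{a\in X}\qquad\big(b,\ \Gamma\Rightarrow\Delta\big)_{b\in Y}}{X\rhd Y,\ \Gamma\Rightarrow\Delta}. \tag{2}$$

A set $z$ of contours *violates* $X\rhd Y$ if $X\subseteq z$ and $Y\cap z=\emptyset$.

**Lemma 6 (Counting Leaves).** *Let $\Phi$ be a set of clauses, let $\mathcal F_0=\{\emptyset\},\mathcal F_1,\dots,\mathcal F_h$ be families of sets of contours, and let $k_0,\dots,k_{h-1}$ be positive integers. Suppose that whenever $i<h$ and $z\in\mathcal F_i$ violates a clause $X\rhd Y$ of $\Phi$, we have $|Y|>k_i$ and $z\cup\{b\}\in\mathcal F_{i+1}$ for all $b\in Y$. Then for a positive literal $c$, every $\mathsf{EDim}$ proof of $\Phi\Rightarrow c$ has at least $k_0\cdots k_{h-1}$ leaves.*

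*Proof.* Call a sequent a *$z$-sequent* if it satisfies two conditions. Its succedent is one positive literal, for a contour outside $z$. Its antecedent consists of clauses from $\Phi$, pure Euler diagrams without missing zones, and positive literals for exactly the contours in $z$.

We show by induction on proofs that a proof of a $z$-sequent with $z\in\mathcal F_i$ has at least $k_i\cdots k_{h-1}$ leaves. This is trivial for $i=h$, so let $i<h$. If some premiss of the last rule is again a $z$-sequent, the induction hypothesis gives the claim.

A $z$-sequent is not an axiom or an instance of the rules for $\bot$ and $\top$. Apart from (2), the only rules of [10] that can apply are the decomposition or detachment of a positive literal, and the reduction of a diagram without missing zones. Each of these has a premiss that differs from the conclusion at most by a pure Euler diagram without missing zones in the antecedent. This premiss is a $z$-sequent.

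So let the last rule be (2). If some $a\in X$ lies outside $z$, or some $b\in Y$ lies in $z$, the corresponding premiss is a $z$-sequent. Otherwise $z$ violates the clause. For each $b\in Y$ other than the contour in the succedent, the premiss for $b$ is a $(z\cup\{b\})$-sequent. There are at least $k_i$ such premisses, and the proof of each has at least $k_{i+1}\cdots k_{h-1}$ leaves. ∎

**Theorem 6 (Comparison with the Sequent Calculus).**

1. *For each $n\ge2$, some valid unitary sequent with $n$ contours has only $\mathsf{EDim}$ proofs with at least $(n-1)!$ leaves.*
2. *For each $m\ge1$, some valid unitary sequent with $3m+1$ hypotheses, each on at most four contours, has only $\mathsf{EDim}$ proofs with at least $2^m$ leaves. It has a $\mathsf{WD}$ proof of $O(m)$ steps in which no diagram has more than six contours.*

*Proof.* For 1, let $\Phi$ consist of all $2^n$ clauses on a set $L$ of $n$ contours, and let $c\in L$. No world forces $\Phi$, so $\Phi\Rightarrow c$ is valid. A set $z\subseteq L$ violates only $z\rhd(L\setminus z)$. Apply Lemma 6 with $h=n-1$, with $\mathcal F_i$ the subsets of $L$ of size $i$, and with $k_i=n-i-1$.

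For 2, take pairwise disjoint sets $Y_1,\dots,Y_m$ of three contours each, and let $Y_{m+1}=\{c\}$ for a further contour $c$. Let $\Phi$ consist of $\emptyset\rhd Y_1$ and the clauses $\{a\}\rhd Y_{i+1}$ for $1\le i\le m$ and $a\in Y_i$. Let $\mathcal F_i$ consist of the sets formed by choosing one contour from each of $Y_1,\dots,Y_i$. A member of $\mathcal F_i$ violates only a clause with right side $Y_{i+1}$. Lemma 6, with $h=m$ and $k_i=2$, gives the lower bound for $\Phi\Rightarrow c$.

In $\mathsf{WD}$, add the contours $Y_1$ and remove the zone $\emptyset$ by Copy. This gives $[\bigvee Y_1]$. From $[\bigvee Y_i]$, add the contours $Y_{i+1}$, remove by Copy the seven zones disjoint from $Y_{i+1}$, and erase $Y_i$. This gives $[\bigvee Y_{i+1}]$ in at most thirteen steps. The last diagram is $[c]$, which displays the literal $c$. ∎

## 7 Conclusion

We have shown that the classical way of reasoning with Euler-Venn diagrams carries over to their intuitionistic interpretation. With walls, a proof of a unitary sequent is a sequence of changes to one diagram, each consulting at most one hypothesis. A failed attempt ends in a countermodel whose worlds are zones. Without walls, direct reasoning is still complete, but for $n\ge3$ contours it needs rules with $n$ premisses. So a calculus with a fixed number of premisses must use some further device, such as walls, defined contours or temporary assumptions.

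Some questions remain open. For unitary sequents, the worst-case length of proofs that consult one hypothesis per step lies between $\Omega(\sqrt n\,2^n)$ and $O(n2^n)$, and we have not closed this gap. For compound sequents our bound also depends on the number of subdiagrams, and we do not claim that it is optimal. Finally, our rules act on abstract diagrams, and we have not studied how to lay out the intermediate diagrams in the plane.
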